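# The Monotone Parallel Complexity of Generalized Shortest Paths in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized network, each arc scales the flow through it by a multiplier. Ordinary shortest paths can be computed in polylogarithmic depth by operations that are monotone in the arc costs. We determine which acyclic generalized networks share this property. Fix such a network with $m$ arcs whose source-sink paths have $M$ distinct multipliers. Consider circuits of arbitrary monotone binary gates that must be correct for all real, or all integer, costs. With no limit on the number of gates, the depth needed to decide whether the optimum is positive lies between $\Omega(\log M/\log m)$ and $O(\log m\log(mM))$. On an explicit path of doubled arcs, the linear depth of Bellman-Ford is optimal. If all path multipliers are less than one and the sink is identified with the source, the number of gates needed to compute the optimum lies between $2^{\Omega(\log M/\log m)}$ and $(mM)^{O(1)}$.

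## 1 Introduction

In a generalized network, a unit of flow entering an arc $a$ incurs a cost $c(a)$ and becomes $\mu(a)$ units. The multipliers model exchange rates, losses in transit, and discounting. The cheapest way to carry a unit from vertex $v$ to a sink satisfies the Bellman-Ford recurrence
$$x_v=\min_{a=(v,w)}\bigl(c(a)+\mu(a)x_w\bigr).$$
When all multipliers equal one, this recurrence is a matrix product over the $(\min,+)$ semiring, and repeated squaring replaces its $n$ rounds by $\lceil\lg n\rceil$. With other multipliers, the better of two subpaths depends on the rest of the path.

Oldham and Pratt [OP99] named the lack of a natural semiring as one reason why generalized problems seem harder than ordinary ones. Their other reason was that optimal solutions contain cycles. They obtained a parallel algorithm from a semiring of lower envelopes. Its elements can be large, and its operations locate breakpoints by subtracting and comparing costs.

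Could a different semiring, or any other dynamic program, be parallel while remaining monotone in the costs? We answer this question for every acyclic network, up to logarithmic factors. We also show that each of the two obstacles causes an exponential loss.

**Previous Work** Generalized shortest paths are dual to linear systems with two variables per inequality. The algorithms of Lueker, Megiddo, and Ramachandran [LMR90] and of Oldham and Pratt [OP99] take polylogarithmic time on quasi-polynomially many processors. Papadimitriou and Tsitsiklis [PT87] placed the case of a single discount factor in NC. See Karczmarz [Kar22] for sequential algorithms.

Lower bounds for dynamic programming are usually proved for $(\min,+)$ circuits [JS82, Juk15]. Ordinary shortest paths in layered graphs need depth $\Theta(\log^2 n)$ in that model [Juk15]. More generally, circuits of polynomial size and degree over a commutative semiring can be rebalanced to depth $O(\log^2 n)$ [VSBR83]. Hertrich and Stargalla [HS26] study tropical circuits that can also multiply by scalars.

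Pudlák [Pud97] introduced circuits whose gates are arbitrary monotone real functions. On Boolean inputs they can be exponentially smaller than unrestricted Boolean circuits [Ros97]. Johannsen [Joh98] proved a depth lower bound for connectivity in this model. Bonet, Esteban, Galesi, and Johannsen [BEGJ00] proved a polynomial one for a generation problem. Both use Krajíček's real-valued version [Kra98] of the Karchmer-Wigderson game [KW90]. That method cannot give our bounds: the game for an acyclic generalized network is solved in polylogarithmically many rounds by binary search along a path, comparing the two players' distance labels.

**Our Contribution** We show that one parameter governs monotone computation on an acyclic network: the number $M$ of distinct multipliers of source-sink paths. An obvious semiring keeps one cost for each possible multiplier. Theorem 7 shows that its depth is optimal up to polylogarithmic factors, for every acyclic network and every choice of multipliers. Thus a family of acyclic networks has monotone circuits of polylogarithmic depth if and only if $M$ is quasi-polynomial.

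For an explicit network with $2q$ arcs, we obtain three sharper statements.

- The depth is $\Theta(q)$, although $O(q)$ gates suffice. Unlimited parallelism gains only a constant factor.
- Identifying the sink with the source raises the number of gates needed to compute the optimum from $O(q)$ to $2^{\Theta(q)}$.
- A semiring of tuples with monotone operations needs $\Omega(q/\log^2 q)$ coordinates, nearly as many as the input has.

Lower envelopes solve both versions of this network in $O(\log^2 q)$ time with $O(q)$ processors. The nonmonotone steps of [OP99] therefore yield an exponential speedup.

The gates in our lower bounds may be discontinuous and may take values in any totally ordered sets. There are two restrictions. The gates must be monotone, so we claim nothing about unrestricted PRAMs. Also, one circuit must handle costs of unbounded precision, as the Bellman-Ford and Floyd-Warshall circuits do.

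The proof has two main steps. First, every monotone gate determines a vector of supplies at the vertices. On any path that the gate partly accounts for, these supplies induce a nonnegative generalized flow. Second, one vector of supplies can balance only an exponentially small fraction of the paths. The first step starts from the idea of following a strict inequality down a circuit [KW90, Kra98, HP18]. The second combines Erdős's antichain argument [Erd45] with an incidence count, in the spirit of the flattening method of Bourgain and Gamburd [BG08].

**Outline of the Paper** Section 2 defines the problems and reduces them to chains of parallel arcs. Section 3 gives the upper bounds. Section 4 carries out the two steps above, and Section 5 derives the lower bounds.

## 2 Generalized Shortest Paths and Monotone Circuits

An *acyclic network* consists of

- a directed acyclic multigraph with $n$ vertices and $m\ge2$ arcs,
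- a positive real multiplier $\mu(a)$ for each arc $a$, and
- a source $s$ and a sink $t$ such that every vertex and arc lies on an $s$–$t$ path.

The network is fixed, and the input is the vector $c$ of real arc costs. A path $P=a_1\cdots a_\ell$ has multiplier and cost
$$\mu(P)=\prod_j\mu(a_j),\qquad c(P)=\sum_j c(a_j)\prod_{i<j}\mu(a_i).$$
Let $M$ be the number of distinct values of $\mu(P)$ over all $s$–$t$ paths. Minimizing over these paths, define
$$F(c)=\min_P c(P),\qquad F^\circ(c)=\min_P\frac{c(P)}{1-\mu(P)}.$$

We call $F$ the *open* problem. It is the generalized shortest paths problem of [OP99] when $t$ carries a lossy loop of cost zero.

We call $F^\circ$ the *closed* problem, and consider it only when every $s$–$t$ path has $\mu(P)<1$. It is the generalized shortest paths problem after $t$ is identified with $s$. Indeed, a flow then decomposes into amounts $x_P\ge0$ sent around the cycles, and the unit supply requires $\sum_Px_P(1-\mu(P))=1$.

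A *monotone circuit* is an acyclic arrangement of gates, each taking values in a totally ordered set. An *input gate* is a nondecreasing, possibly constant, function of one arc cost. Every other gate is a nondecreasing function of at most $k$ gates, its *children*. The *fan-in* $k\ge2$ equals two unless stated otherwise. The wiring and the gates may depend arbitrarily on the network and its multipliers. The *size* is the number of gates. The *depth* is the largest number of non-input gates on a route from the output to an input.

Write $g(c)$ for the value of gate $g$. A circuit with output $g$

- *decides* $F$ if $g(c)<g(c')$ whenever $F(c)\le0<F(c')$, and
- *evaluates* $F^\circ$ if $g(c)<g(c')$ whenever $F^\circ(c)<F^\circ(c')$.

These weak requirements strengthen the lower bounds. Our upper bounds output the optimum itself.

A *chain* with $q$ links has vertices $0,\dots,q$. Link $j\in[q]=\{1,\dots,q\}$ consists of two arcs $(j,0)$ and $(j,1)$ from $j-1$ to $j$, with multipliers $\mu_{j,0}<\mu_{j,1}$. Its paths are the words $P\in\{0,1\}^q$. The chain is *separated* if its $2^q$ paths have distinct multipliers. Any interval of a separated chain is separated. The *prime chain* has $\mu_{j,1}=1/2$ and $\mu_{j,0}=1/(2p)$, where $p$ is the $j$th prime. It is separated by unique factorization.

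Every network with many path multipliers contains a long separated chain. The proof adapts the usual argument for maximal dissociated sets.

**Lemma 1** *For every acyclic network with $M>1$, there is a separated chain with $q=\Omega(\log M/\log m)$ links and the following property. Any monotone circuit deciding $F$, or evaluating $F^\circ$, on the network yields one of the same size, depth, and fan-in that does so on the chain for costs in $[-1,1]$.*

**Proof:** A *diamond* is a pair of distinct paths with the same ends and no other common vertex. Its *ratio* is the larger of their multipliers divided by the smaller. Call a sequence of diamonds *good* if each starts at a vertex reachable from the end of its predecessor and all subproducts of the ratios are distinct. Let $q$ be the greatest length of a good sequence. Appending a ratio $\gamma$ to $\gamma_1,\dots,\gamma_j$ keeps the subproducts distinct unless
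$$\gamma=\prod_i\gamma_i^{e_i}\quad\text{for some }e_i\in\{-1,0,1\}.\tag{1}$$

Scan an $s$–$t$ path, maintaining a good sequence, initially empty, and a vertex $u$, initially $s$. After traversing an arc into $v$, consider the diamonds whose start is reachable from $u$ and whose end reaches $v$. If one can be appended, append the first in some fixed order, call the arc just traversed *special*, and set $u=v$. A path has at most $q$ special arcs, so there are at most $(m+1)^q$ lists of them. The list determines the good sequence.

Two paths with the same list differ in at most $n$ diamonds, because their common vertices occur in the same order. Each such diamond lies in a stretch without special arcs. It was considered during the scan and could not be appended, so its ratio satisfies (1). The quotient of the two path multipliers is therefore $\prod_i\gamma_i^{e_i}$ with integers $|e_i|\le n$. Hence
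$$M\le(m+1)^q(2n+1)^q,$$
and $q=\Omega(\log M/\log m)$ because $n\le m+1$.

Join $s$, the diamonds of a longest good sequence, and $t$ by fixed connecting paths. By acyclicity, the resulting subgraph has exactly $2^q$ source-sink paths. Let the chain arc $(j,i)$ stand for the connecting path before diamond $j$ followed by one side of that diamond. For $j=q$, include the final connecting path. This chain is separated.

Give the first arc of that side the cost $c_{j,i}$ divided by the multiplier of the preceding connecting path. Give the other arcs of the subgraph cost zero. Give all remaining arcs a constant cost so large that no optimal path uses them while the chain costs lie in $[-1,1]$. The network and the chain now have the same optimum, and only input gates have changed. □

## 3 A Semiring Indexed by Multipliers

Two paths with the same ends and the same multiplier can be compared by cost alone. This suggests the standard device of adding the multiplier to the state. Consider tables $\pi$ that assign a cost $\pi[\gamma]$ to finitely many multipliers $\gamma$ and $\infty$ to the others. They form a semiring under
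$$(\pi\oplus\pi')[\gamma]=\min(\pi[\gamma],\pi'[\gamma]),\qquad(\pi\odot\pi')[\gamma]=\min_{\alpha\beta=\gamma}\bigl(\pi[\alpha]+\alpha\,\pi'[\beta]\bigr).$$
Both operations are monotone in the entries. Algorithm 1 applies repeated squaring.

**Algorithm 1** Repeated Squaring with Multiplier Tables

> // Initialization
> **for all** vertex pairs $(u,v)$ and multipliers $\gamma$ **do**
> &emsp; $\pi_{uv}[\gamma]\leftarrow$ least cost of a $u$–$v$ path with at most one arc and multiplier $\gamma$
>
> // Squaring
> **repeat** $\lceil\lg n\rceil$ times
> &emsp; **for all** $(u,v)$ in parallel **do** $\pi_{uv}\leftarrow\bigoplus_w\pi_{uw}\odot\pi_{wv}$
>
> // Output
> return $F=\min_\gamma\pi_{st}[\gamma]$ or $F^\circ=\min_\gamma\pi_{st}[\gamma]/(1-\gamma)$

**Theorem 2** *For every acyclic network, $F$ and (when defined) $F^\circ$ are computed by monotone circuits of depth $O(\log n\log(mM))$ and size $O(m+n^3M^2\log n)$.*

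**Proof:** After $i$ squarings, $\pi_{uv}[\gamma]$ is the least cost of a $u$–$v$ path with at most $2^i$ arcs and multiplier $\gamma$. Which entries are finite does not depend on the costs. Each table has at most $M$ finite entries, because one fixed prefix and one fixed suffix extend all $u$–$v$ paths to $s$–$t$ paths. Each new entry is thus a minimum of at most $nM$ terms. We take all minima by balanced binary trees. □

## 4 Flows Determined by Monotone Gates

Fix a chain with $q\ge2$ links. Fix also a monotone circuit that decides $F$, or evaluates $F^\circ$, for costs in $[-1,1]$. We study the circuit near inputs on which all paths tie.

The space $E$ of *potentials* consists of the real vectors $b=(b_0,\dots,b_q)$ with $b_0=b_q=0$ in the open problem, and with $b_0=b_q$ in the closed problem. Define
$$c(b)_{j,i}=b_{j-1}-\mu_{j,i}b_j,\qquad r^P_j(b)=c(b)_{j,P_j}.$$
The cost of $P$ under $c(b)$ telescopes:
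$$\sum_j\Bigl(\prod_{i<j}\mu_{i,P_i}\Bigr)r_j^P(b)=b_0-\mu(P)b_q.\tag{2}$$
So in either problem every path has objective value $b_0$.

By (2), the functionals $r_1^P,\dots,r_q^P$ vanish together only at $0$. In the closed problem they form a basis of the dual space $E^*$. In the open problem they span $E^*$, and their only relation is (2), whose coefficients are positive. Consequently
$$C(P,j)=\{\delta\in E:\ r_i^P(\delta)<0\text{ for all }i\ne j\}$$
is a nonempty open convex cone, and the following facts hold in both problems.

- **(L1)** A linear functional that is negative on $C(P,j)$ equals $\sum_if_ir_i^P$ for some nonzero $f\ge0$ with $f_j=0$.
- **(L2)** A linear functional has at most one representation $\sum_if_ir_i^P$ in which $f$ is nonnegative and has a zero coordinate.

Call a gate's set of links *proper* if it is neither empty nor all of $[q]$.

**Theorem 3** *One can assign a set $S(g,P)\subseteq[q]$ to each gate $g$ and path $P$, and a supply vector $d^g$ to each gate, so that the following hold.*

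1. *At the output, $S(g,P)=[q]$. At an input gate, $|S(g,P)|\le1$.*
2. *At a non-input gate, $S(g,P)$ is contained in the union of the sets $S(h,P)$ of its children $h$.*
3. *Whenever $S(g,P)$ is proper, it is the support of a vector $f\ge0$ satisfying*
$$f_{j+1}=\mu_{j,P_j}f_j+d_j^g\qquad(1\le j<q).\tag{3}$$
*In the closed problem, (3) also holds for $j=q$, with $f_{q+1}=f_1$.*

Equation (3) is generalized flow conservation along $P$. What matters is that the supplies do not depend on $P$.

**Proof:** Consider potentials in an open ball of $E$ on which every coordinate of $c(b)$ lies in $(-1,1)$. Let $c^P(a)$ agree with $c(a)$ on the arcs of $P$ and equal $1$ elsewhere. The optimum at $c^P(a)$ is $a_0$. Say that $(P,a,b)$ *rises* at $g$ if
$$g(c^P(a))<g(c(b)+\eta\mathbf 1)\quad\text{for every }\eta>0.$$
This notion has four properties.

- **(R1)** At the output, $(P,a,b)$ rises whenever $a_0\le b_0$. Correctness gives the inequality for small $\eta$, and monotonicity extends it to all $\eta$.
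- **(R2)** If $(P,a,b)$ rises at an input gate reading $(j,i)$, then $c^P(a)_{j,i}\le c(b)_{j,i}<1$. Hence $P_j=i$ and $r_j^P(b-a)\ge0$.
- **(R3)** A triple rising at a non-input gate rises at one of its children. Otherwise the inequality fails at each child for some $\eta$, and it fails at the gate for the least of these.
- **(R4)** If $(P',a',b)$ rises at $g$ and $(P,a,b)$ does not, then $g(c^{P'}(a'))<g(c^P(a))$.

*The sets.* A *witness* for $(g,P,j)$ is a pair $(a,b)$ such that $b-a\in C(P,j)$ and $(P,a,b)$ rises at $g$. There are finitely many triples $(g,P,j)$. Choose an open sub-ball $O$ that minimizes the number of triples having a witness with both points in $O$. By minimality, a triple with a witness in $O$ has a witness in every open sub-ball of $O$.

Let $S(g,P)$ be the set of $j$ for which $(g,P,j)$ has a witness in $O$. In both problems, $C(P,j)$ contains arbitrarily short vectors with $\delta_0=\delta_q=0$. Thus (R1) and (R2) give statement 1, and (R3) gives statement 2.

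*A cone of directions that do not rise.* Fix $g$, and call $P$ proper if $S(g,P)$ is. We may assume a proper path exists. Let $K$ consist of the nonempty finite sums of vectors from the cones $C(P,j)$ with $P$ proper and $j\notin S(g,P)$. It is an open convex cone. We claim:

> If $P$ is proper, $a,b\in O$, and $b-a\in K$, then $(P,a,b)$ does not rise at $g$.

Write $b-a=e^1+\dots+e^\ell$, where $e^i\in C(P^i,j_i)$, the path $P^i$ is proper, and $j_i\notin S(g,P^i)$. Since $K$ is open, we can first split off a short vector from one of the cones belonging to $P$. So we may assume $P^1=P$.

Next divide all the vectors by a large integer and repeat the sequence that many times. This keeps the partial sums close to the segment from $a$ to $b$. So we may also assume that every point $x^i=a+e^1+\dots+e^i$ lies in $O$.

Put $a^0=a$ and $b^\ell=b$. For $0<i<\ell$, the set $S(g,P^{i+1})$ is nonempty. Hence there are $a^i,b^i\in O$ arbitrarily close to $x^i$ such that $(P^{i+1},a^i,b^i)$ rises. Choose them so close that $b^i-a^{i-1}\in C(P^i,j_i)$ for $1\le i\le\ell$. Because $j_i\notin S(g,P^i)$, none of the triples $(P^i,a^{i-1},b^i)$ rises.

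Let $v_i=g(c^{P^i}(a^{i-1}))$. Property (R4) at $b^1,\dots,b^{\ell-1}$ gives $v_1>v_2>\dots>v_\ell$. If $(P,a,b)$ rose, then (R4) at $b$ would give $v_\ell>v_1$. This contradiction proves the claim.

*The supplies.* Let $P$ be proper and $j\in S(g,P)$. By the claim, a witness provides a vector $\delta\in C(P,j)\setminus K$. Separating $\delta$ from the open convex cone $K$ gives a linear functional $\phi$ that is negative on $K$ and has $\phi(\delta)\ge0$.

By (L1) and (L2), for *every* proper $P'$ we can write $\phi=\sum_if_ir_i^{P'}$, where $f\ge0$ is nonzero and vanishes outside $S(g,P')$. For $P'=P$ we have $f_j>0$, since otherwise $\phi(\delta)<0$.

Let $\phi_g$ be the sum of these functionals over all such pairs $(P,j)$. For every proper $P$, it has a representation $\sum_if_ir_i^P$ with $f\ge0$ and support exactly $S(g,P)$. Let $d_j^g$ be the coefficient of $b_j$ in $\phi_g$, using coordinates $b_1,\dots,b_{q-1}$ in the open problem and $b_1,\dots,b_q$ in the closed one. Comparing coefficients gives (3). □

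### 4.1 Paths Balanced by Fixed Supplies

We next show that fixed supplies can rarely start a flow, keep it positive over many links, and then absorb it exactly. Throughout, $\varepsilon=2^{-20}$.

**Lemma 4** *Fix a separated chain with $\ell$ links and real numbers $f_1,d_1,\dots,d_\ell$. Choose $P$ uniformly at random and set $f_{j+1}=\mu_{j,P_j}f_j+d_j$. The probability that $f_1,\dots,f_\ell$ are positive and $f_{\ell+1}=0$ is at most $2^{1-\varepsilon\ell}$.*

**Proof:** For $1\le j\le\ell+1$, let $p_j(z)$ be the probability that, starting from $f_j=z$, the values $f_j,\dots,f_\ell$ are positive and $f_{\ell+1}=0$. For a finite set $Z$ of reals, let $p_j(Z)=\sum_{z\in Z}p_j(z)$. Each choice of the remaining arcs succeeds for at most one $z$, so $p_j(Z)\le1$. We prove by downward induction on $j$ that
$$p_j(Z)\le2\sqrt{|Z|}\;2^{-\varepsilon(\ell+1-j)}.\tag{4}$$
The lemma is the case $j=1$, $|Z|=1$.

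Let $N=|Z|\ge1$. We advance by a number of links that depends on $N$:
$$T=\begin{cases}2^{20}&\text{if }N\le64,\\ \lceil6\lg N\rceil&\text{if }N>64.\end{cases}$$
Put $\kappa=\sqrt N\,2^{-\varepsilon T}$. In the first case $\kappa=\sqrt N/2$. In the second, $\kappa\ge N^{1/2-7\varepsilon}>5$. If $\ell+1-j<T$, the right side of (4) is at least $2\kappa\ge1$ and we are done.

Otherwise, each word $X\in\{0,1\}^T$ of choices on the next $T$ links defines an injective affine map $A_X$ taking $f_j$ to $f_{j+T}$. These maps have distinct slopes because the chain is separated. Let $\nu(z')$ be the probability over $X$ that some $z\in Z$ is carried to $z'$ with $f_j,\dots,f_{j+T-1}$ positive. For $\lambda>0$, let $Y_\lambda=\{z':\nu(z')>\lambda\}$. Then
$$p_j(Z)=\sum_{z'}\nu(z')\,p_{j+T}(z')=\int_0^1p_{j+T}(Y_\lambda)\,d\lambda.$$
By the induction hypothesis, it suffices to show
$$\int_0^1\sqrt{|Y_\lambda|}\,d\lambda\le\kappa.\tag{5}$$
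Since $\sum_{z'}\nu(z')\le N$, we always have $|Y_\lambda|\le N/\lambda$.

Suppose $N\le64$. If a word keeps the flow positive, changing some of its zeros to ones strictly increases the final value. So the words that carry a given $z$ to a given $z'$ with positive flow form an antichain. By Sperner's theorem there are at most $\binom{T}{T/2}\le2^T/\sqrt T$ of them. Thus $\nu\le N/1024$, and the integral in (5) is at most
$$\int_0^{N/1024}\sqrt{N/\lambda}\,d\lambda=N/16\le\sqrt N/2.$$

Suppose $N>64$. Fix $\lambda\ge1/N$, so that $|Y_\lambda|\le N^2$, and let $h_X=|A_X(Z)\cap Y_\lambda|$. Two distinct points and their images determine the slope of $A_X$, and hence $X$. Therefore
$$\sum_Xh_X(h_X-1)\le N^2|Y_\lambda|^2\le N^6\le2^T.$$
Using $h\le1+h(h-1)$, we obtain $\lambda|Y_\lambda|\le2^{-T}\sum_Xh_X\le2$. The integral in (5) is then at most
$$\int_0^{1/N}\sqrt{N/\lambda}\,d\lambda+\int_0^1\sqrt{2/\lambda}\,d\lambda=2+2\sqrt2<5.\qquad\square$$

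## 5 Lower Bounds for Generalized Shortest Paths

We begin with the open problem. A flow may run to either end of the chain without being balanced, which is how Bellman-Ford proceeds. A shallow circuit must extend such flows by many links at a time. The extensions are balanced at both ends, so Lemma 4 applies to them.

**Theorem 5** *A monotone circuit of fan-in $k$ that decides $F$ on a separated chain with $q$ links, for all real costs in $[-1,1]$, has depth $\Omega(q/(k\log k))$.*

**Proof:** Let $D$ be the depth. The answer depends on more than one cost, so $D\ge1$ and we may assume $q\ge4$. We assign each path a certificate, show that few paths fit any one certificate, and count the certificates.

*Windows.* Fix $P$ and write $S(g)=S(g,P)$. Let $\rho(g)$ be the length of the longest prefix or suffix of $[q]$ contained in $S(g)$. Let $g_0$ be the output, and let $g_{i+1}$ be a child of $g_i$ maximizing $\rho$. This route starts with $\rho=q$ and ends at an input with $\rho\le1$.

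For each integer $\ell$ with $2\le\ell\le q/2$, let $i(\ell)$ be the least $i$ such that $\rho(g_{i+1})<\ell$. Then $\rho(g_{i(\ell)})\ge\ell$, while every child of $g_{i(\ell)}$ has $\rho<\ell$. The function $i(\ell)$ is nonincreasing, so its nonempty level sets $L_i$ are intervals arranged monotonically in $i$.

If $\rho(g_i)$ is attained by a prefix, define the *left window* $W_i=L_i$. Otherwise define the *right window* $W_i=\{q+1-\ell:\ell\in L_i\}$. In both cases $W_i\subseteq S(g_i)$.

Every $j\in W_i$ belongs to $S(h)$ for some child $h$ of $g_i$. Any such child has $\rho(h)<\min(j,q+1-j)$. So $S(h)$ omits a link before $j$ and a link after $j$. In particular, it is proper.

*Patches.* Consider each child $h$ of $g_i$ for which $S(h)$ meets $W_i$. Take the smallest interval containing $S(h)\cap W_i$, and extend it in both directions for as long as the next link lies in $S(h)$. Call the result $J_h$. The two links adjacent to $J_h$ exist and lie outside $S(h)$. Also $J_h\setminus W_i\subseteq S(h)$.

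Call the list of pairs $(h,J_h)$ a *patch*, and call $I_i=\bigcup_hJ_h$ its *span*. The span is an interval containing $W_i$, and each of its links belongs to $S(h)\cap J_h$ for some $h$.

Take the flow that Theorem 3 gives for $h$ and set it to zero outside $J_h$. It already vanishes on the two adjacent links. So the truncated flow satisfies (3) with supply $d_j^h$ when $j$ or $j+1$ lies in $J_h$, and with supply zero elsewhere. The sum of the truncated flows is positive on the span and zero outside it. Its supplies are determined by the patch alone.

Say that a path *fits* the patch if these supplies, starting from zero on the link before the span, produce along that path a flow that is positive on the span and zero on the next link. Then $P$ fits its own patches. Fitting depends only on the choices within the span $I$. By Lemma 4, a random path fits with probability at most $2^{1-\varepsilon|I|}$.

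*Certificates.* The windows have total length $\lfloor q/2\rfloor-1\ge(q-3)/2$. Keep either the left or the right windows, whichever have greater total length. From their spans, choose pairwise disjoint ones covering at least half the union. To do so, take a minimal subcover, sort it, and keep the better of its two alternating subfamilies.

The chosen patches form the *certificate* of $P$. There are at most $D$ of them, and their spans have total length at least $(q-3)/8$. Since the spans are disjoint, a random path fits all patches of a given certificate with probability at most
$$2^{D-\varepsilon(q-3)/8}.\tag{6}$$

*Counting.* Disjoint spans occur along the chain in the same order as their windows, and hence monotonically in $i$. So a certificate is determined by

- the route and the choice of left or right, in at most $2k^D$ ways;
- the children of route gates that occur in chosen patches, in at most $2^{kD}$ ways;
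- the multiset of endpoints of all the intervals $J_h$, in at most $\binom{q+2kD}{2kD}$ ways; and
- the assignment of endpoints to intervals within each patch, in at most $(2k)^{2kD}$ ways in total.

Here the sorted multiset splits into consecutive groups of known sizes, one for each patch.

For $0<x<1$ we have $\binom{A+B}{B}\le x^{-A}(1-x)^{-B}$. Taking $x=2^{-\varepsilon/16}$ bounds the number of certificates by $2^{\varepsilon q/16+O(kD\log k)}$. Every path fits some certificate, so (6) gives
$$1\le2^{-\varepsilon q/16+O(kD\log k)}.$$
Thus $D=\Omega(q/(k\log k))$. □

In the closed problem, the chain has no ends at which a flow can remain unbalanced. The obstruction now applies to size.

**Theorem 6** *Consider a separated chain with $q$ links whose path multipliers are all less than one. A monotone circuit of fan-in two that evaluates $F^\circ$ for all real costs in $[-1,1]$ has size $2^{\Omega(q)}$.*

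**Proof:** The size $\sigma$ is at least two, so we may assume $q$ is large. For each $P$, descend from the output to a gate $g$ that has $S(g,P)=[q]$ while none of its children does. This is not an input gate. For each child $h$ with $S(h,P)\ne\emptyset$, choose a link $y_h\notin S(h,P)$. Record $g$, these children, and the links $y_h$. There are at most $\sigma(q+1)^2$ records.

Fix a record. Some interval $I=[x,y]\subseteq[q]$ of length at least $(q-2)/3$ avoids the recorded links. Fix the choices of $P$ outside $I$, and consider the paths with these choices and this record.

Each recorded child has a flow $f^h$ that satisfies (3) around the whole cycle and vanishes at $y_h$. Running (3) forward from $y_h$ determines $f_x^h$, and running it backward determines $f_{y+1}^h$. Neither computation uses a choice in $I$.

The sum of the children's flows therefore has fixed supplies and fixed values at $x$ and $y+1$. It is positive throughout $I$, by statement 2 of Theorem 3. Subtract its value at $y+1$ from the last supply and apply Lemma 4. This shows that a random path has the given record with probability at most $2^{1-\varepsilon(q-2)/3}$. Summing over records gives
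$$\sigma\ge\frac{2^{\varepsilon(q-2)/3-1}}{(q+1)^2}.\qquad\square$$

### 5.1 Depths and Sizes

**Theorem 7** *Let an acyclic network have $n$ vertices, $m$ arcs, and $M$ distinct source-sink path multipliers. The best monotone circuits of fan-in two that are correct for all real costs satisfy the following bounds, with absolute constants. The second row assumes that all source-sink path multipliers are less than one.*

| *resource* | *lower bound* | *upper bound* |
|---|---|---|
| depth to decide $F$ | $\Omega(\log M/\log m)$ | $O(\log n\log(mM))$ |
| size to evaluate $F^\circ$ | $2^{\Omega(\log M/\log m)}$ | $(mM)^{O(1)}$ |

*The same bounds hold if correctness is required only for all integer costs.*

**Proof:** Theorem 2 gives the upper bounds. The lower bounds are trivial when $M=1$. Otherwise they follow from Lemma 1 and Theorems 5 and 6.

Suppose a circuit is correct on integer costs. Fix a nonprincipal ultrafilter on the positive integers. Replace each gate's value set by its ultrapower, which is again totally ordered, and let the gates act coordinatewise. Feed a real cost $c(a)$ to its input gates as the sequence $(\lfloor jc(a)\rfloor)_{j\ge1}$. The result is a monotone circuit with the same wiring.

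We have $F(\lfloor jc\rfloor)\le jF(c)$ and $F(\lfloor jc\rfloor)/j\to F(c)$, and likewise for $F^\circ$. So whenever two real cost vectors must be strictly ordered by the output, their rounded multiples must be too, for all large $j$. The new circuit is therefore correct on all real costs. □

In particular, a family of acyclic networks has monotone circuits of polylogarithmic depth exactly when $M\le2^{(\log m)^{O(1)}}$. The closed problems have monotone circuits of quasi-polynomial size under exactly the same condition.

**Corollary 8** *On the prime chain with $q$ links, the least depth of a monotone circuit deciding $F$ is $\Theta(q)$, and the least size of one evaluating $F^\circ$ is $2^{\Theta(q)}$. A CREW PRAM with unit-cost arithmetic computes both optima in $O(\log^2q)$ time with $O(q)$ processors.*

**Proof:** Theorems 5 and 6 give the lower bounds. The Bellman-Ford recurrence computes $F$ with $O(q)$ gates, and Theorem 2 computes $F^\circ$ with $2^{O(q)}$ gates.

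By [OP99, Theorem 2], envelopes with $\ell$ and $\ell'$ pieces can be composed in $O(\log(\ell+\ell'))$ time with $O(\ell+\ell')$ processors, and the result has at most $\ell+\ell'-1$ pieces. Compose the $q$ link envelopes along a balanced tree. The value of the result at zero is $F$, and its fixed point is $F^\circ$. □

Finally, we return to the question of a natural semiring.

**Corollary 9** *Suppose a semiring represents its elements by $w$-tuples over totally ordered sets, and*

- *the coordinates of an arc's element are nondecreasing in its cost,*
- *$\oplus$ and $\odot$ are nondecreasing in every coordinate, and*
- *a nondecreasing function of the sum, over all source-sink paths, of the products of their arcs' elements decides $F$ on the prime chain with $q\ge2$ links.*

*Then $w=\Omega(q/\log^2q)$, even if the semiring is designed for this one network.*

**Proof:** By distributivity, the sum over paths is the product over links of the sums of their two arcs. Evaluate it along a balanced tree, with one gate for each coordinate. This is a monotone circuit of fan-in $2w$ and depth at most $\lceil\lg q\rceil+2$. Theorem 5 gives $w\log(2w)=\Omega(q/\log q)$, and the bound follows. □

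## References

[BEGJ00] Maria Luisa Bonet, Juan Luis Esteban, Nicola Galesi, and Jan Johannsen. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM Journal on Computing*, 30(5):1462–1484, 2000.

[BG08] Jean Bourgain and Alex Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Annals of Mathematics*, 167(2):625–642, 2008.

[Erd45] Paul Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

[HP18] Pavel Hrubeš and Pavel Pudlák. A note on monotone real circuits. *Information Processing Letters*, 131:15–19, 2018.

[HS26] Christoph Hertrich and Moritz Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[Joh98] Jan Johannsen. Lower bounds for monotone real circuit depth and formula size and tree-like cutting planes. *Information Processing Letters*, 67(1):37–41, 1998.

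[JS82] Mark Jerrum and Marc Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

[Juk15] Stasys Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57(1):160–194, 2015.

[Kar22] Adam Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2022. arXiv:2110.15070.

[Kra98] Jan Krajíček. Interpolation by a game. *Mathematical Logic Quarterly*, 44:450–458, 1998.

[KW90] Mauricio Karchmer and Avi Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3(2):255–265, 1990.

[LMR90] George S. Lueker, Nimrod Megiddo, and Vijaya Ramachandran. Linear programming with two variables per inequality in poly-log time. *SIAM Journal on Computing*, 19(6):1000–1010, 1990.

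[OP99] Jeffrey D. Oldham and Vaughan Pratt. Parallel algorithms for the all-sources generalized shortest paths problem. Manuscript, Stanford University, January 1999.

[PT87] Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Pud97] Pavel Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3):981–998, 1997.

[Ros97] Arnold Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Information Processing Letters*, 61(3):161–164, 1997.

[VSBR83] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4):641–644, 1983.
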